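# Minimum-Inverter Routing of Large Nets: Asymptotic Factor Close to 2 in the Plane and in Planar Routing Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-buffered routing problem (MBRP) asks for a buffered routing tree with the fewest stages in which no driver sees a load above $C_U$. For one inverting buffer type with input capacitance $C_b$, Alpert, Kahng, Liu, Măndoiu and Zelikovsky gave a factor slightly above 4, proved that factors below 2 are NP-hard, and left the gap open. We show that on large nets the best achievable factor tends to 2 as $C_b/C_U$ tends to 0. Our algorithms never exceed a load bound. They work in the rectilinear plane, with or without obstacles, and in planar routing graphs.

- For every fixed ratio $C_U/C_b>2$ and fixed $\varepsilon>0$, we find a polarity-correct tree with at most
$$(1+\varepsilon)\Big(2+\frac{3}{C_U/C_b-2}\Big)\,\mathrm{OPT}+4$$
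stages. The running time is polynomial in the input size and in the layout dimensions measured in maximum stage lengths.
- Unless P=NP, no factor below $2-O(\sqrt{C_b/C_U})$ is possible in the obstacle-free plane, and none below $2-O(C_b/C_U)$ in planar graphs, whatever the additive constant.
- The same method gives factor $2+\varepsilon$ for sink clustering in these routing spaces. The constant 2 is best possible unless P=NP.

## I. INTRODUCTION

Nets such as scan enable and reset have thousands of sinks. Before they can be timed, they must be divided into stages of bounded capacitance. Inverters are attractive drivers because they are small, but they constrain the topology. All sinks of a stage must have the same polarity, and each stage must be fed by a stage of the other polarity.

Alpert et al. [1] formulated this task as MBRP. They buffer a short Steiner tree greedily, which loses a factor of about 2 because stages may be half empty. For inverters they then build each stage twice, once per polarity, and lose another factor of 2. They asked whether the gap between the resulting guarantee and their lower bound of 2 can be closed.

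We show that on large nets the second loss is avoidable and the first is essentially not. Their lower bound does not decide this, since it concerns nets whose optimum is a single stage.

### A. Previous Work

**Buffered routing.** In the obstacle-free plane, [1] achieves $(1+\varepsilon)(2+2/(C_U/C_b-2))$ with non-inverting buffers and twice that with inverters. We know of no better published guarantee for inverters. The greedy step in [1] extends the tree partitioning of Kundu and Misra [2]. Section III builds on that step, and on the idea in [1] of running wires of both polarities along one route.

**Sink clustering and tree covers.** Maßberg and Vygen [3] studied the problem in which the stages need not be connected to each other, and obtained factor 4.1 in arbitrary metrics. Without Steiner points, Rockel-Wolff [4] obtained factor 3, and Khani and Salavatipour [5] obtained 2.5 for the special case of bounded tree cover.

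**Approximation schemes.** We use the Steiner spanner of Borradaile, Klein and Mathieu [6], in its form for forests [7], [8], and Klein's contraction theorem [9]. Portals are due to Arora [10]. Lemma 5 is a version of the Voronoi decomposition of planar graphs used by Marx and Pilipczuk [11].

### B. Our Contributions

We relax the load bound. A connected piece of one polarity may carry any capacitance $xC_U$, at a cost of $\max\{1,2x\}$. The main result, Theorem 3, rests on two statements about this relaxation.

- In any routing space, a relaxed solution of cost $\Phi$ can be made legal with about $\Phi$ stages when $C_b/C_U$ is small (Theorem 1). The allowance for half-empty stages also pays for the stages that only restore polarity.
- In planar routing spaces, a relaxed solution of cost about $2\,\mathrm{OPT}$ can be computed. A Steiner spanner alone does not suffice, since rerouting one polarity destroys its contacts with the other. We first compute $O(\mathrm{OPT})$ positions to which all contacts can be moved.

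Theorem 2 gives the lower bounds. Table I evaluates the results at the two ends of the range of ratios reported in [1], and at $C_b=0$.

| $C_U/C_b$ | Factor of [1] (plane) | Theorem 3 (plane and planar graphs) | NP-hard below (planar graphs) |
|---|---|---|---|
| 12 | 4.4 | 2.3 | 1.81 |
| 200 | 4.02 | 2.02 | 1.98 |
| $\infty$ | 4 | 2 | 2 (also in the plane) |

*Table I. Asymptotic factors for inverters, ignoring $\varepsilon$.*

### C. Organization of the Paper

Section II defines the problem and the relaxation. Section III makes relaxed solutions legal. Section IV proves the lower bounds and the main theorem. Section V treats sink clustering, and Section VI lists open questions.

## II. PROBLEM FORMULATION

The *routing space* is one of the following:

- a connected planar graph with positive edge lengths and terminals at vertices;
- the rectilinear plane minus finitely many open axis-parallel rectangles, which neither wires nor buffers may enter.

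Inverters may be placed anywhere along a wire. Wires may overlap, and zero-length edges are allowed.

Scale so that $C_U=1$ and the capacitance of a wire equals its length $\ell$. Put $\beta=C_b/C_U$, where $0\le\beta<1/2$. Each sink $s$ has a capacitance $c_s\le1$ and a polarity. The source $r$ is a positive terminal of capacitance 0. If its polarity is free, as in [1], we try both choices.

Inverters cut a routing tree into *stages*, whose polarities alternate. The *payload* of a stage is its length plus the capacitance of its sinks. Its *load* is its payload plus $\beta$ for each inverter it drives.

**MBRP with inverters.** Find a buffered routing tree in which every sink lies in a stage of its own polarity and every load is at most 1, with the minimum number $\mathrm{OPT}$ of stages.

For MBRP, *polynomial time* means polynomial in the input size and in the scaled length of the longest edge or of the bounding box. This convention accounts for long connections, which force many inverters into the output.

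### Zoned Trees

A *zoned tree* is a polarity-correct buffered routing tree with no load bound. We call its stages *zones* and its inverters *gates*. For a zone $Z$ of payload $x(Z)$, let $\mathrm{def}(Z)=\max\{0,1-2x(Z)\}$ be its *deficiency*. The cost of the zoned tree is
$$\Phi=\sum_Z\max\{1,2x(Z)\}=\sum_Z\big(2x(Z)+\mathrm{def}(Z)\big).\tag{1}$$
Merging zones never increases $\Phi$. Adding wire of length $d$ increases it by at most $2d$.

### Covers

A *cover* in a graph $G$ is a pair of subgraphs $F_+,F_-$ such that $F_\sigma$ contains all terminals of polarity $\sigma$. Its zones are the components of $F_+$ and of $F_-$. The payload of a zone counts its edges and its sinks of matching polarity, and the cost is again (1).

A cover is *connected* if $F_+\cup F_-$ is connected. It is *anchored* on a tree $T$ if its zones form a connected graph when two zones sharing a vertex of $T$ are declared adjacent. Anchored covers are connected.

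**Lemma 1:** (a) A zoned tree in $G$ whose gates lie at vertices of $T$ yields a cover anchored on $T$ of no larger cost. (b) A connected cover yields a zoned tree of no larger cost.

*Proof:* For (a), discard the partial edges in the image of each zone and take the union for each polarity. This only shortens and merges zones. For (b), take a spanning tree of each zone and a spanning tree of the intersection graph of the zones. For each edge of the latter, put a gate at a common vertex. ∎

## III. BUFFERING A ZONED TREE

The algorithm in Fig. 1 traverses a zoned tree bottom-up. We first delete branches without sinks and make the tree binary.

A stage under construction is *open*, and its top is the current point. *Closing* it places an inverter there. The input of this inverter is a *pin*, which must later join a stage of the opposite polarity. At a point in a zone of polarity $\sigma$, the algorithm is in one of two kinds of state.

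- A *single state* $(p,y,L)$ has $p\le y\le1$. There is one open stage, of polarity $\sigma$ and load $p$. The list $L$ holds unattached pins at the current point. Each belongs to a closed stage of polarity $\sigma$ and load at most $y$.
- A *double state* $(p,q)$ has one open stage of each polarity, with loads $p,q\le1$, and no unattached pins.

A single state spends the spare capacity of its closed stages to carry their inverters upward. The second polarity is opened only when $y$ reaches 1.

> **Input:** A binary zoned tree.
> **Output:** A legal buffered routing tree.
>
> 1. **Sink $s$.** Start the single state $(c_s,c_s,\emptyset)$.
> 2. **Wire.**
>    - In a single state, extend the open stage and all stages represented in $L$, moving their inverters along. Both $p$ and $y$ grow at unit rate. When $y=1$, *double*: open an empty stage of the other polarity and Attach all pins of $L$.
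>    - In a double state, extend both stages. When one reaches load 1, close it, replace it by an empty stage, and Attach its pin.
> 3. **Branch point** in a zone of polarity $\sigma$.
>    - (a) *Two single states, with $p_1\ge p_2$.* If $p_1+p_2\le1$, join the open stages and pass on $(p_1+p_2,\max\{y_1,y_2,p_1+p_2\},L_1\cup L_2)$. Otherwise close the first and pass on $(p_2,\max\{y_1,y_2\},L_1\cup L_2\cup\{\text{new pin}\})$.
>    - (b) *A single and a double state.* Join the two open stages of polarity $\sigma$ if they fit. Otherwise close that of the double state, and let the other take its place. Attach all unattached pins.
>    - (c) *Two double states.* For each polarity, join the two stages if they fit, and otherwise close the heavier. Attach the new pins.
> 4. **Gate.** A double state passes unchanged. In a single state, close the open stage. Turn each unattached pin into a single state $(\beta,\beta,\emptyset)$ of the zone above, and combine these by Rule 3(a).
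> 5. **Source.** In a single state with $L=\emptyset$, let the source drive the open stage, and stop. In any other single state, set $y=1$ and double. Now close both open stages. The source drives the negative one and one extra negative stage, which drives the positive one.
>
> **Procedure Attach** (double states only). Add the pin to the open stage of the required polarity if it fits. Otherwise close that stage, replace it by a stage consisting of the pin, and Attach the new pin.

*Fig. 1. The Zoned Tree Buffering (ZTB) algorithm.*

A call of Attach ends after at most two closings, because two pins fit in one stage. Every pin joins a stage that is closed later or is driven by the source. Hence the output is a tree. Its loads and polarities are legal by construction.

**Theorem 1:** In any routing space, ZTB turns a zoned tree of cost $\Phi$ into a legal tree with at most $(\Phi-\tfrac12)/(1-2\beta)+4$ stages.

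The proof uses two lemmas.

**Lemma 2:** If the state at the top of a zone $Z$ is a single state $(p,y,L)$, then $p+y+\mathrm{def}(Z)\ge1$. If also $L\neq\emptyset$, then $y>1/2$.

*Proof:* A double state never becomes single, so all states in $Z$ were single. If Rule 3(a) closed no stage in $Z$, then $L=\emptyset$ and the open stage holds all the payload of $Z$. Thus $p+y\ge2p\ge2x(Z)$.

Otherwise, just after such a closing, $y\ge p_1>1/2$ and $p+y\ge p_2+p_1>1$. Wires and joins decrease neither $p$ nor $y$, and every further closing restores both inequalities. ∎

Give a single state the potential $p+y+2\beta|L|$, and a double state the potential $1+p+q$. A pin waiting for Attach has potential $2\beta$. Each closing costs 1. The income is:

- 2 per unit of payload traversed;
- $\mathrm{def}(Z)$ at the top of each zone $Z$;
- $2\beta$ per closing, which supplies the potential of the new pin.

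**Lemma 3:** In Attach and in Rules 1–4, the income covers the closings and the increase in total potential.

*Proof:* In Attach, half of the pin's potential pays for its load. If a stage is closed, its load exceeds $1-\beta$. This load and the other half pay for the closing.

Rule 1 and the extension of wires raise the potential by exactly the income. Doubling at $y=1$ preserves it. Closing a stage of load 1 releases 1.

In Rule 3(a), a join does not raise the potential, since $\max\{y_1,y_2,p_1+p_2\}\le y_1+y_2$. A closing releases $p_1+\min\{y_1,y_2\}\ge p_1+p_2>1$.

In Rule 3(b), the term $y_1$ of the single state is released. If a stage of load $p_2$ is closed, the total release is $p_2+y_1\ge p_2+p_1>1$.

In Rule 3(c), one constant term 1 is released. At most two stages are closed, and each releases more than $1/2$.

In Rule 4, Lemma 2 pays for the closing. Each new state has the same potential, $2\beta$, as its pin. ∎

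*Proof of Theorem 1:* Let $n$ count the closings, excluding the final ones of Rule 5. The total income is $\Phi+2\beta n$.

If the algorithm stops in a single state, Lemma 2 shows that at least 1 is left over. Otherwise it ends in a double state, of potential at least 1. Reaching that state may require raising $y$ to 1, which costs less than $1/2$ by Lemma 2. In both cases $\Phi+2\beta n\ge n+\tfrac12$. The output has at most $n+4$ stages. ∎

## IV. APPROXIMATING MBRP WITH INVERTERS

### A. Approximation Complexity on Large Nets

**Theorem 2:** Fix a rational $\beta$. Unless P=NP, no polynomial-time algorithm guarantees $a\cdot\mathrm{OPT}+b$ stages, for constants $a$ and $b$, in either of these cases:

(a) the obstacle-free plane, with $\beta\le1/(8k^2)$ and $a<2-1/k$ for an integer $k\ge2$;

(b) planar graphs, with $\beta\le1/(m+1)$ and $a<2-2/m$ for an integer $m\ge2$.

*Proof:* It is NP-hard to decide whether a point set $Q$ has a rectilinear Steiner tree of length at most a given bound [12]. We scale $Q$ so that this bound equals a number $\mu$ chosen below. We may assume that $Q$ has diameter at most $\mu$. All sinks have capacitance 0.

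**(a)** Put $\lambda=1/(8k^2)$, $\mu=\lambda/4$ and $s=1-\beta-\mu$. Let $j(i)\in\{-k+1,\dots,k\}$ be congruent to $i$ modulo $2k$, and put $t_i=\lambda j(i)^2\le1/8$.

Let $n$ be a multiple of $2k$. Draw a staircase $v_0,\dots,v_n$ starting at the source. Segment $i$ has length $s-2t_i$, and points right for odd $i$ and up for even $i$. Extend it by $t_i$ at both ends, to a segment of length $s$ from $a_i$ to $b_i$.

For each $i$ with $j(i)\ne k-1$, create a *group* of sinks, positive exactly when $i$ is odd. It consists of $b_i$ and a copy of $Q$. For odd $i$, a rightmost point of the copy is at $a_i$. For even $i$, a topmost point is at $a_i$.

The Steiner length of a group is $s$ plus that of $Q$. Indeed, take any tree on the group and project its part beyond $a_i$ onto the line through $a_i$ perpendicular to the segment. This saves at least $s$ and leaves $Q$ connected.

*Yes-instances.* Let stage $i$ consist of the segment $a_ib_i$ and, if group $i$ exists, a shortest tree on its copy of $Q$. Drive it at $v_{i-1}$, and let it drive stage $i+1$ at $v_i$. Its load is at most $s+\mu+\beta=1$. Hence $\mathrm{OPT}\le n$.

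*No-instances.* We claim that sinks in different groups of equal polarity are more than 1 apart. If groups $i-1$ and $i+1$ both exist, then $j(i)\neq k$, and
$$\mathrm{dist}(b_{i-1},a_{i+1})=t_{i-1}+(s-2t_i)+t_{i+1}=s+2\lambda .$$
So $b_{i-1}$ is at distance at least $s+2\lambda-\mu>1$ from the copy of $Q$ at $a_{i+1}$.

In every other case, the two sinks lie within $1/8+\mu<0.14$ of staircase corners whose indices differ by at least 2. All segments are longer than $0.7$, so these sinks are more than $1.4-0.28>1$ apart. This proves the claim.

Thus no stage serves two groups, and each group needs two stages. Hence $\mathrm{OPT}\ge(2-1/k)n$. For a large constant $n$, the algorithm would distinguish the two cases.

**(b)** Let $n=m^{2t}$, $d=1/(n(m+1))$ and $\mu=d/4$. Take a path with $n$ vertices at spacing $d$, with the source at one end. To each path vertex attach two edges of length $1/2-\mu$. Each leads to a terminal of its own copy of the Hanan grid [13] of $Q$. All sinks are positive.

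In a yes-instance, one stage serves the two copies at each path vertex. Feed these stages by a complete $m$-ary tree of depth $2t$ wired along the path. Its inner stages have load at most $m\beta+1/(m+1)\le1$. So $\mathrm{OPT}\le nm/(m-1)$.

In a no-instance, each pair of copies needs two stages. Sinks belonging to different path vertices are at least $1-2\mu+d>1$ apart. So $\mathrm{OPT}\ge2n$. A large constant $t$ completes the proof. ∎

### B. The Approximation Algorithm

> 1. If the routing space is geometric, replace it by the grid $G$ of Lemma 4.
> 2. Compute a tree $T$ through all terminals and all candidate gate positions (Lemma 6).
> 3. Compute a connected cover nearly as cheap as the best cover anchored on $T$ (Lemma 7).
> 4. Convert it into a zoned tree (Lemma 1) and apply ZTB.

*Fig. 2. Simultaneous routing and inverter insertion.*

**Theorem 3:** Fix $\beta\in[0,1/2)$ and $\varepsilon\in(0,1]$. In the routing spaces of Section II, the algorithm in Fig. 2 runs in polynomial time and returns a legal tree with at most
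$$(1+\varepsilon)\,\frac{2-\beta}{1-2\beta}\,\mathrm{OPT}+4$$
stages.

Throughout the rest of this section, $N=\mathrm{OPT}$ and $\delta=\varepsilon/109$.

**Lemma 4:** One can construct a planar graph $G$ inside the routing space that contains a zoned tree $\Theta$ with these properties:

(a) its cost is at most $(2-\beta+4\delta)N+\beta$;

(b) its length is at most $2N$;

(c) it has fewer than $N$ gates, each within distance 2 of a sink.

*Proof:* The payloads $x_i$ of an optimal solution satisfy $x_i\le1$ and $\sum x_i\le N-\beta(N-1)$. Since $\max\{1,2x_i\}\le1+x_i$, its cost as a zoned tree is at most $(2-\beta)N+\beta$.

Make each negative stage without sinks positive, and merge it with its neighbors. Every remaining gate borders an original stage containing a sink, so it is within distance 1 of that sink. If the routing space is a graph, we are done.

Otherwise draw horizontal and vertical lines through all terminals and obstacle corners. Within their bounding box, add lines until all gaps are at most $\delta$. Let $G$ be the unobstructed part of this grid. Project the tree into the box, and move each gate to a nearest grid vertex. This adds at most $2\delta N$ length.

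A tree joining grid vertices can be redrawn in $G$ without lengthening it, as in Hanan's theorem [13]. To see this, choose a uniformly random threshold in each gap and round coordinates accordingly. Every axis-parallel segment becomes an unobstructed grid segment of the same expected length. Apply this to each zone separately to get (a) and (b). Apply it to the paths from gates to sinks to get (c). ∎

We may assume that $\Theta$ has maximum degree 3 and that all its leaves are terminals.

### C. Locating the Gates

**Lemma 5:** Let every vertex of a simple planar graph $G'$ be within distance $D$ of a vertex set $P$. In polynomial time one can find $O(|P|)$ paths of length at most $D$, called *spokes*, and $O(|P|)$ sets of at most four spokes, called *frames*, such that:

(a) the set $X$ of vertices on spokes contains $P$;

(b) for each component of $G'-X$, all its neighbors lie on one frame.

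*Proof:* Graphs with fewer than three vertices are trivial. Otherwise enlarge $P$ if necessary so that $|P|\ge3$. Take a shortest-path forest rooted at $P$, and add auxiliary edges to make $G'$ a triangulation.

Let $\Delta$ be the graph on the faces whose edges are dual to the non-forest edges. It is connected and has maximum degree 3. By Euler's formula, it has $|P|-2$ more edges than nodes. Repeatedly deleting nodes of degree 1 therefore leaves a set $A$ of exactly $2|P|-4$ nodes of degree 3. Every cycle of $\Delta$ meets $A$, and each component $\Gamma$ of $\Delta-A$ is joined to $A$ by exactly two edges.

The spokes are the forest paths from the corners of the faces in $A$ to their roots.

For $p\in P$, the edges leaving the tree of $p$ form a nonempty cut. Their duals contain a cycle of $\Delta$, so some face in $A$ has a corner in that tree. This proves (a).

Let $\partial\Gamma$ be the set of edges with exactly one side in $\Gamma$. It has even degree at every vertex. It consists of forest edges and two non-forest edges, both on faces in $A$. Define the frame of $\Gamma$ to be the spokes of the endpoints of these two edges. By parity, each forest edge of $\partial\Gamma$ has one of these endpoints below it. Hence every vertex of $\partial\Gamma$ lies on the frame.

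It follows that all faces around a component $C$ of $G'-X$ belong to a single $\Gamma$. Let $u\in X$ be a neighbor of $C$, lying on the spoke of a corner $w$. Then $u$ is on a face in $\Gamma$, while $w$ is on a face outside $\Gamma$. So the path from $w$ to $u$ meets a vertex of $\partial\Gamma$. From there to the root, it follows a spoke of the frame. This proves (b). ∎

**Lemma 6:** In polynomial time one can find a tree $T$ in a subdivision of $G$ such that:

(a) $T$ contains all terminals, and $\ell(T)\le KN$ for a constant $K=K(\delta)$;

(b) some cover anchored on $T$ costs at most $(2-\beta+108\delta)N+\beta$.

*Proof:* Define the constants
$$B=\lceil e^{2/\delta}\rceil,\qquad \eta_0=\delta/B,\qquad D=3B+2,\qquad h=\delta\eta_0,\qquad k=\lceil D/h\rceil .$$
Subdivide $G$ so that it is simple and all edges have length at most $h$.

**Construction.** Let $P$ be a maximal set of terminal positions at pairwise distance more than $\eta_0$. The balls of radius $\eta_0/2$ around them are disjoint, so Lemma 4(b) gives $|P|\le4N/\eta_0+1$.

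Apply Lemma 5 to the subgraph $G'$ induced by the vertices within distance $D$ of $P$. On each spoke choose at most $D/\eta_0+1$ vertices as *portals*, so that every vertex of the spoke is within $\eta_0$ of one.

A *pattern* is a tree with at most $2k$ edges. Some of its nodes, at least one, are labeled by portals of a common frame. Each edge has a bound, which is a multiple of $h$ not exceeding $4D+2$. A *realization* maps the nodes to vertices of $G$, respecting the labels, so that the distance between the ends of each edge is within its bound.

Each frame has a constant number of patterns. For each pattern, test by a bottom-up pass whether a realization exists, and store one if so.

The *candidates* are the portals and the vertices of the stored realizations. There are $O_\delta(N)$ of them, each within distance $D+2k(4D+2)$ of $P$. Take a 2-approximate Steiner tree on the terminals, add a shortest path from each candidate to $P$, and let $T$ be a spanning tree of the union. This proves (a).

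For (b), we move all gates of $\Theta$ to candidates while adding at most $52\delta N$ length. Lemma 1(a) then finishes the proof. Moving a node by $d$ lengthens each incident tree edge by at most $d$.

**Choosing two levels.** Let $g$ be a 1-Lipschitz piecewise-linear function on $\Theta$. Then $\int|g^{-1}(t)|\,dt\le2N$. For every $a>0$, there is therefore a $t\in(a,aB)$ with
$$t\,|g^{-1}(t)|\le\delta N,\tag{2}$$
since otherwise the integral would exceed $\delta N\ln B\ge2N$. We can also avoid the finitely many values of $g$ at nodes and breakpoints.

Let $g_1$ be the distance to $P$ and $g_2$ the distance to $X$. Use (2) to choose a level $R\in(3,3B)$ for $g_1$ and a level $\eta\in(\eta_0,\delta)$ for $g_2$. Let $M$ be the part of $\Theta$ where $g_1<R$ and $g_2>\eta$.

Every terminal has $g_2\le\eta_0$, so it lies outside the closure of $M$. Every gate has $g_1<3$. Hence a gate outside $M$ has $g_2<\eta$, and is within $2\eta$ of a portal. Move it there. This adds at most $4\delta N$ in total.

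**Fixing the boundary of $M$.** Let $W$ be the closure of a component of $M$. Since $\eta>h$, it lies within one component of $G'-X$. Take the frame given by Lemma 5(b).

A shortest path from a point of $W$ to $P$ stays in $G'$ and first meets $X$ on this frame. So every point of $W$ is within $2R$ of a portal of the frame. Likewise, a point of $W$ with $g_2=\eta$ is within $2\eta$ of such a portal.

Every leaf of $W$ has $g_1=R$ or $g_2=\eta$, and has degree 2 in $\Theta$. By (2), moving all these leaves to portals of their frames adds at most $8\delta N$.

**Cutting into small pieces.** Before this move, declare the leaves, branch points and gates of each $W$ to be nodes. Add at most $2N$ further nodes so that every edge between nodes has length at most 1. By (2), there are at most $N/\eta_0$ leaves in all. So there are at most $5N/\eta_0$ nodes and at most as many edges.

Root each $W$ at a leaf. Repeatedly detach the subtree below a lowest node having at least $k$ edges beneath it. This makes at most $5N/(k\eta_0)$ cuts and leaves pieces with at most $2k$ edges. Move each cut node to a portal of its frame. This adds at most $6R\cdot5N/(k\eta_0)\le30\delta N$.

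**Replacing the pieces.** Each piece now meets the rest of $\Theta$ only at nodes placed on portals of one frame. Its edges have length at most $4D+1$. Rounding its other nodes to nearest vertices realizes a pattern whose bounds exceed these lengths by at most $2h$.

Replace the piece by the stored realization of that pattern, with its edges drawn as shortest paths. This adds at most $2h\cdot5N/\eta_0=10\delta N$.

The abstract tree and its zones are unchanged, no terminal has moved, and every gate is at a candidate. The added length is at most $(4+8+30+10)\delta N=52\delta N$. ∎

### D. Optimizing Over Anchored Covers

We use two published results.

**Fact A** ([6], as stated in [8, Lemma 2.1]). For every fixed $\gamma>0$ there is a constant $f(\gamma)$ with the following property. Given a tree $T$ in a planar graph $G$, one can construct in polynomial time a subgraph $H$ with $\ell(H)\le f(\gamma)\ell(T)$. For every set of pairs of vertices of $T$, the shortest forest connecting these pairs in $H$ is at most $\gamma\ell(T)$ longer than the shortest in $G$.

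**Fact B** ([9]; see [8, Section 2.2]). For every $p$, the edges of a planar graph can be partitioned in polynomial time into $p$ sets so that contracting any one set leaves treewidth $O(p)$.

For use in Section V, we allow a slightly more general cost. Given $\kappa,\omega\in[0,1]$, a zone with length $\ell$ and sink capacitance $c$ has payload $x=\kappa\ell+c$ and cost
$$\omega\ell+\max\{1,2x\}=(\omega+2\kappa)\ell+2c+\mathrm{def}.\tag{3}$$
Cost (1) is the case $\kappa=1$, $\omega=0$.

**Lemma 7:** Fix $\gamma>0$. Let $T$ be a tree containing all terminals of a planar graph, and let $\Phi^*$ be the minimum cost (3) of a cover anchored on $T$. In polynomial time one can find a connected cover of cost at most $\Phi^*+\gamma(\ell(T)+1)$. The statement also holds with both "anchored" and "connected" deleted.

*Proof:* Put $\gamma'=\gamma/12$. Let $H$ be given by Fact A for $\gamma'$, with $T$ added.

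**Restricting to $H$.** Fact A controls only total length. Shifting length between zones could increase their deficiencies, so we must rule this out.

Among the optimal covers, take one of least total length. Each zone $Z$ meets $T$, and is a shortest connected subgraph containing $V(Z)\cap V(T)$. Otherwise we could substitute a shorter one. This would preserve anchoring and not raise the cost, even if zones merged.

For each polarity $\sigma$, apply Fact A to the pairs of vertices of $T$ that share a zone of that polarity. We get a forest $F'_\sigma\subseteq H$ with $\ell(F'_\sigma)\le\ell(F_\sigma)+\gamma'\ell(T)$. Include all vertices of $V(F_\sigma)\cap V(T)$, and discard components containing none of them. The result is a cover, and it is anchored if the old one was.

Each new zone $Z'$ contains $V(Z)\cap V(T)$ for some old zone $Z$ of its polarity, and different new zones give different old ones. Thus $Z'$ contains the sinks of $Z$, and $\ell(Z')\ge\ell(Z)$ by minimality. So $\mathrm{def}(Z')\le\mathrm{def}(Z)$. By (3), the cost has grown by at most $6\gamma'\ell(T)$.

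**Bounding the treewidth.** By Fact B, there is an edge set $E_0$ with $\ell(E_0)\le\gamma'\ell(T)$ such that $H/E_0$ has constant treewidth. Contraction turns a cover in $H$ into one of no larger cost.

Conversely, a cover in $H/E_0$ lifts to $H$ by expanding each contracted vertex in each polarity that uses it. The zones correspond one to one, and the cost grows by at most $6\ell(E_0)$. Both operations preserve connectedness.

**Dynamic programming.** Let $n$ be the number of edges plus the number of sinks. When computing deficiencies, round each edge and sink contribution down to a multiple of $\gamma'/(4n)$. This raises the cost of any cover by between 0 and $\gamma'$.

At a bag of a tree decomposition, record:

- for each polarity, the bag vertices in use and their partition into partial zones;
- the rounded payload of each partial zone, truncated at $1/2$;
- the partition of the used bag vertices into components of the partial union $F_+\cup F_-$.

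Charge the linear terms of (3) once for each chosen edge and each sink. Charge a deficiency when the last vertex of its zone leaves the bag. When partial zones join, their payloads add.

To enforce connectedness, keep the source in every bag and forbid any component of the union to leave the bag entirely. The width is constant, so there are polynomially many states, and the rounded problem is solved exactly.

The total error is at most $12\gamma'\ell(T)+\gamma'$. ∎

*Proof of Theorem 3:* Apply Lemma 7 to the tree of Lemma 6, with $\gamma=\delta/(K+1)$. By Lemma 1(b), we obtain a zoned tree with
$$\Phi\le(2-\beta+109\delta)N+\beta\le(1+\varepsilon)(2-\beta)N+\tfrac12 .$$
Theorem 1 gives the claimed number of stages. No step needs to know $N$. ∎

**Corollary 1:** Suppose P≠NP. Let $\tau(\beta)$ be the infimum of all $a$ such that a polynomial-time algorithm guarantees $a\cdot\mathrm{OPT}+O(1)$ stages with inverters. In the plane, with or without obstacles, and in planar graphs,
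$$\tau(0)=\lim_{\beta\to0}\tau(\beta)=2.$$
In planar graphs, $|\tau(\beta)-2|=O(\beta)$ as $\beta\to0$.

## V. SINK CLUSTERING

In sink clustering [3], we are given sinks with demands, a capacity $u$ and an opening cost $f>0$. We must partition the sinks and connect each part by a Steiner tree whose length plus demand is at most $u$. The objective is total length plus $f$ times the number of trees. *Bounded tree cover* has no demands and counts only the trees.

**Theorem 4:** In the routing spaces of Section II, sink clustering and bounded tree cover with Steiner points have factor $2+\varepsilon$ approximations for every fixed $\varepsilon>0$. The time is polynomial in the input size. No constant below 2 is possible unless P=NP.

*Proof:* In the geometric case, use the grid of Lemma 4 without the extra lines. After scaling, a tree has load $\kappa\ell+c\le1$ and cost $1+\omega\ell$, where $\max\{\kappa,\omega\}=1$. In particular, its length is at most its cost.

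We use a known splitting bound ([3]; also the proof of [1, Theorem 4] with $C_b=0$). A tree of load $x$, whose demands are each at most 1, splits into at most $\max\{1,2x\}$ trees of load at most 1, without added wire.

Fix a small $\delta>0$. Apply this bound to lengths alone, to split the trees of an optimal solution into trees of length at most $1/\delta$. The cost becomes at most $(1+2\delta)\mathrm{OPT}$.

Group the sinks into the components of the relation "distance at most $1/\delta$". Each of the split trees serves one group. Let $O_j\ge1$ be their total cost in group $j$. They number at most $O_j$ and have total length at most $O_j$. They can be connected by fewer than $O_j$ paths of length at most $1/\delta$. So a 2-approximate Steiner tree $T_j$ on the group has length at most $4O_j/\delta$.

The same trees form a cover, with one polarity, whose cost (3) is at most $2O_j$. The second form of Lemma 7, with $\gamma=\delta^2$, finds a cover of cost at most $(2+5\delta)O_j$. Splitting its zones gives a feasible clustering of no larger cost. The total is at most $(2+5\delta)(1+2\delta)\mathrm{OPT}$, which is at most $(2+\varepsilon)\mathrm{OPT}$ for small $\delta$.

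The lower bound is the reduction of [1, Theorem 3]. With zero demands and large $f$, a factor below 2 decides whether one tree of length $u$ suffices. ∎

## VI. CONCLUSIONS AND FUTURE RESEARCH

On large nets in planar routing spaces, polarity constraints do not force a second factor of 2. For small $C_b/C_U$, inverters admit nearly the guarantee that [1] proved for non-inverting buffers, and this guarantee is nearly optimal.

Three questions remain. For fixed $C_b>0$, our upper and lower bounds do not meet, and the upper bound grows without limit as $C_U/C_b$ approaches 2. ZTB is a single traversal, but the exponent in the time to compute its input depends strongly on $\varepsilon$. We have not implemented the algorithm, and a fast heuristic for cost (1) would be useful. Finally, Theorem 1 holds in every routing space, so any approximation for cost (1) in non-planar multilayer graphs would carry over to inverter routing there.
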